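\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{{\mathcal{F}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{On the Linear Convergence of the Cauchy Algorithm:\\ A Proof by Convexity in One Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of H.~Zhang's linear convergence bound for the Cauchy algorithm on functions $h(Ax)$ with $h$ smooth and strongly convex. After subtracting a quadratic from the objective on a suitable plane, we need only three tangent lines and one chord. The argument yields a sharper rate than Zhang's, and contains the theorem of de Klerk, Glineur, and Taylor as a special case.
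\end{abstract}

\section{Introduction}
The Cauchy algorithm, or gradient method with exact line search, moves at each iteration to the lowest point on the line in the direction of the gradient. Its standard setting is the class $\cF_{\mu,L}(\RR^m)$, $0<\mu\leq L$, of differentiable functions $h$ such that
\begin{align}
& \|\nabla h(y)-\nabla h(z)\|\leq L\|y-z\|, \label{Lip}\\
& \langle \nabla h(y)-\nabla h(z), y-z\rangle \geq \mu \|y-z\|^2 \label{SC}
\end{align}
for all $y,z\in\RR^m$.

\begin{algorithm}[htb]
\caption{The Cauchy algorithm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a differentiable function $f:\RR^n\to\RR$ and a point $x_0\in\RR^n$
\FOR{$i=0,1,\dots$}
\STATE choose $\gamma_i\in\RR$ minimizing $\gamma\mapsto f(x_i-\gamma\nabla f(x_i))$
\STATE $x_{i+1}=x_i-\gamma_i\nabla f(x_i)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For quadratics in this class, the worst-case rate is a classical consequence of the Kantorovich inequality. De Klerk, Glineur, and Taylor showed, with computer assistance, that the whole class has the same rate.

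\begin{theorem}[{\cite[Theorem 1.2]{KGT}}]\label{thmKGT}
If $f\in\cF_{\mu,L}(\RR^n)$ has minimum value $f_*$, then the iterates of Algorithm~\ref{alg} obey
\[
f(x_{i+1})-f_*\leq\left(\frac{L-\mu}{L+\mu}\right)^2(f(x_i)-f_*),\qquad i=0,1,\dots.
\]
\end{theorem}

Zhang \cite{Zhang} extended this result to $f(x)=h(Ax)$, where $h\in\cF_{\mu,L}(\RR^m)$ and $A$ has full row rank. Such a function is constant along $\ker A$, so in general it is only restricted strongly convex. We give a new proof of Zhang's theorem, in the following form.

\begin{theorem}\label{main}
Let $f(x)=h(Ax)$, where $h\in\cF_{\mu,L}(\RR^m)$ and $A\in\RR^{m\times n}$ has rank $m$. Put $f_*=\min f$ and
\[
\kappa_h=\frac{\mu}{L},\qquad \kappa(A)=\frac{\lambda_{\min}(AA^T)}{\lambda_{\max}(AA^T)},\qquad \kappa=\kappa(A)\kappa_h .
\]
Then, for $i=0,1,\dots$, the iterates of Algorithm~\ref{alg} obey
\begin{align}
f(x_{i+1})-f_*&\leq\left(\frac{1-\kappa}{1+\kappa}\right)^2(f(x_i)-f_*)\label{sharp}\\
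&\leq\left(\frac{2-\kappa(A)-\kappa(A)\kappa_h}{2-\kappa(A)+\kappa(A)\kappa_h}\right)^2(f(x_i)-f_*).\label{zhang}
\end{align}
\end{theorem}

The bound \eqref{zhang} is \cite[Theorem 2]{Zhang}, and the case $A=I$ is Theorem~\ref{thmKGT}. The factor in \eqref{sharp} is strictly smaller when $\kappa(A)<1$. We do not claim that factor as new: it also follows by applying the variable metric bound of Uschmajew and Vandereycken \cite[Theorem 2.1]{UV} in the variable $y=Ax$. Our contribution is the proof.

The earlier proofs known to us all rest on certificates found by semidefinite programming. One writes three of the interpolation inequalities of \cite{THG17}, linking two successive iterates and a minimizer, adds them with suitable multipliers, and checks that the remainder is a sum of squares. Zhang reduces his theorem to the certificate for inexact gradients in \cite[Theorem 5.1]{KGT}. The argument in \cite{UV} quotes the fixed-step rate of Taylor, Hendrickx, and Glineur \cite[Theorem 3.3]{THG18}, which is proved in the same way. The simplest certificate we know for that rate, due to Berg Thomsen et al.\ \cite[Theorem 1]{BUGDT}, has three interpolation inequalities and one square. Cortild and Ketels \cite{CK} argue directly under the weaker Polyak--{\L}ojasiewicz condition, but their bounds do not reach the factor in Theorem~\ref{thmKGT}.

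The proof below quotes no interpolation inequality, has no sum-of-squares identity to check, and never uses the gradient at the new iterate. Its idea comes from the worst quadratic example. There the error $x-x_*$ is a sum $u+v$ of eigenvectors for the extreme eigenvalues $\alpha<\beta$ of the Hessian, and the gradient is $\alpha u+\beta v$. For a general function we take these two relations as the \emph{definition} of $u$ and $v$. The difference between $f$ and the resulting quadratic model is convex along $u$ and concave along $v$, and each direction contributes one factor $(\beta-\alpha)/(\beta+\alpha)$.

For semidefinite quadratics, Theorem~\ref{main} gives the following.

\begin{corollary}\label{cor}
Suppose that $f(x)=\frac12x^TQx+b^Tx$ attains its minimum value $f_*$, where $Q\neq0$ is symmetric positive semidefinite with least positive eigenvalue $\lambda^{++}_{\min}(Q)$. Then the iterates of Algorithm~\ref{alg} obey
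\[
f(x_{i+1})-f_*\leq\left(\frac{\lambda_{\max}(Q)-\lambda^{++}_{\min}(Q)}{\lambda_{\max}(Q)+\lambda^{++}_{\min}(Q)}\right)^2(f(x_i)-f_*),\qquad i=0,1,\dots.
\]
\end{corollary}

This is the rate that Zhang asks about after \cite[Corollary 1]{Zhang}. It can also be obtained from the Kantorovich inequality on the range of $Q$.

\section{Proof}
\begin{proof}[Proof of Theorem \ref{main}]
Write $x=x_i$. Let $\alpha=\mu\lambda_{\min}(AA^T)$, fix any $\beta>L\lambda_{\max}(AA^T)$, and put
\[
\rho=\frac{\beta-\alpha}{\beta+\alpha}\in(0,1),\qquad\text{so that}\qquad(1+\rho)\alpha=(1-\rho)\beta .
\]

\textbf{Step 1.} We split the error. The function $f$ has a minimizer $x_*$, because $h$ has one and $A$ is onto. After shifting $x_*$ along $\ker A$, we may assume that $x-x_*$ lies in $V=(\ker A)^\perp=\operatorname{range}(A^T)$. The gradient $\nabla f(x)=A^T\nabla h(Ax)$ also lies in $V$. Since $\alpha\neq\beta$, there are $u,v\in V$ solving
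\begin{equation}\label{split}
x-x_*=u+v,\qquad \nabla f(x)=\alpha u+\beta v .
\end{equation}
The exact line search does at least as well as the step length $2/(\alpha+\beta)$, so
\begin{equation}\label{step}
f(x_{i+1})\leq f\Big(x-\frac{2}{\alpha+\beta}\nabla f(x)\Big)=f(x_*+\rho u-\rho v).
\end{equation}

\textbf{Step 2.} We subtract the quadratic model. For $s,t\in\RR$, let $z=x_*+su+tv$ and
\[
F(s,t)=f(z)-f_*-\frac{\alpha}{2}s^2\|u\|^2-\frac{\beta}{2}t^2\|v\|^2 .
\]
Then $\partial_sF=\langle\nabla f(z)-\alpha su,u\rangle$ and $\partial_tF=\langle\nabla f(z)-\beta tv,v\rangle$. The eigenvalues of $A^TA$ on $V$ are those of $AA^T$, so for $d\in V$ the conditions \eqref{Lip} and \eqref{SC} give
\[
\alpha\|d\|^2\leq\mu\|Ad\|^2\leq\langle\nabla f(z+d)-\nabla f(z),d\rangle\leq L\|Ad\|^2\leq\beta\|d\|^2 .
\]
Taking $d$ to be a multiple of $u$, and then of $v$, shows that $\partial_sF$ is nondecreasing in $s$ and $\partial_tF$ is nonincreasing in $t$. Thus \emph{$F$ is convex in $s$ and concave in $t$.} With $c=\langle u,v\rangle$, we also read off from $\nabla f(x_*)=0$ and \eqref{split} that
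\[
F(0,0)=\partial_tF(0,0)=0,\qquad \partial_sF(1,1)=\beta c,\qquad \partial_tF(1,1)=\alpha c .
\]

\textbf{Step 3.} We use, in this order, the tangent in $t$ at $(0,0)$, the tangent in $s$ at $(1,1)$, the tangent in $t$ at $(1,1)$, and the chord in $s$ from $(0,-\rho)$ to $(1,-\rho)$:
\begin{align}
F(0,t)&\leq0\quad\text{for all }t,\label{a}\\
F(1,1)&\leq F(0,1)+\beta c\overset{\eqref{a}}{\leq}\beta c,\label{b}\\
F(1,-\rho)&\leq F(1,1)-(1+\rho)\alpha c=F(1,1)-(1-\rho)\beta c\overset{\eqref{b}}{\leq}\rho F(1,1),\label{c}\\
F(\rho,-\rho)&\leq(1-\rho)F(0,-\rho)+\rho F(1,-\rho)\overset{\eqref{a},\eqref{c}}{\leq}\rho^2F(1,1).\label{d}
\end{align}
Adding $\frac{\rho^2}{2}(\alpha\|u\|^2+\beta\|v\|^2)$ to both ends of \eqref{d} gives
\[
f(x_*+\rho u-\rho v)-f_*\leq\rho^2(f(x)-f_*).
\]
By \eqref{step}, therefore, $f(x_{i+1})-f_*\leq\rho^2(f(x_i)-f_*)$. Letting $\beta$ decrease to $L\lambda_{\max}(AA^T)$ proves \eqref{sharp}. Finally, $(r-\kappa)/(r+\kappa)$ is nonnegative and increasing for $r\geq1$, and comparing $r=1$ with $r=2-\kappa(A)$ gives \eqref{zhang}.
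\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
As in \cite{Zhang}, factor $Q=A^TA$ with $A$ of full row rank $m=\operatorname{rank}Q$. A minimizer $x_*$ satisfies $Qx_*=-b$, so $f(x)=h(Ax)$ for the function $h(y)=f_*+\frac12\|y-Ax_*\|^2$ in $\cF_{1,1}(\RR^m)$. The eigenvalues of $AA^T$ are the positive eigenvalues of $Q$. Hence \eqref{sharp} holds with $\kappa=\lambda^{++}_{\min}(Q)/\lambda_{\max}(Q)$.
\end{proof}

\begin{remark}
Several ingredients have precedents. The comparison \eqref{step} with a fixed step is used in \cite[Corollary 2.1]{THG18}; see also \cite[Section 4.1]{KGT}. Choosing the minimizer nearest to $x$ is standard for restricted strongly convex functions \cite{Zhang}. Up to the factor $\beta-\alpha$, the vectors $u$ and $v$ are the two arguments in the classical inequality
\[
\langle\beta(x-x_*)-\nabla f(x),\ \nabla f(x)-\alpha(x-x_*)\rangle\geq0
\]
of \cite[Theorem 2.1.12]{Nesterov}, which is not needed here. Line \eqref{b} reproves, in these coordinates, the interpolation inequality of \cite{THG17} for the pair $(x_*,x)$. Concavity of $f$ minus a parabola is used along the gradient direction in \cite{CK}. We have not seen the function $F$, or the passage through the point $(1,-\rho)$ in \eqref{c} and \eqref{d}, in earlier work.
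\end{remark}

\begin{thebibliography}{9}

\bibitem{BUGDT}
D.~Berg Thomsen, M.~Upadhyaya, B.~Goujaud, A.~Dieuleveut, and A.~Taylor.
Finding simple proofs for first-order optimization.
arXiv:2607.08753, 2026.

\bibitem{CK}
D.~Cortild and L.~Ketels.
Exact worst-case rates for (proximal) gradient descent under a Polyak--{\L}ojasiewicz inequality.
arXiv:2612.26582, 2026.

\bibitem{KGT}
E.~de Klerk, F.~Glineur, and A.~B. Taylor.
On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions.
\emph{Optim. Lett.}, 11(7):1185--1199, 2017.

\bibitem{Nesterov}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}.
Kluwer, Boston, 2004.

\bibitem{THG17}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur.
Smooth strongly convex interpolation and exact worst-case performance of first-order methods.
\emph{Math. Program.}, 161:307--345, 2017.

\bibitem{THG18}
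A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur.
Exact worst-case convergence rates of the proximal gradient method for composite convex minimization.
\emph{J. Optim. Theory Appl.}, 178(2):455--476, 2018.

\bibitem{UV}
A.~Uschmajew and B.~Vandereycken.
A note on the optimal convergence rate of descent methods with fixed step sizes for smooth strongly convex functions.
\emph{J. Optim. Theory Appl.}, 194(1):364--373, 2022.

\bibitem{Zhang}
H.~Zhang.
On the linear convergence of the Cauchy algorithm for a class of restricted strongly convex functions.
arXiv:1611.00090, 2016.

\end{thebibliography}

\end{document}
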